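# Conditional Belief with the Sure Thing Principle is 2NEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Eijck and Li proposed conditional neighbourhood logic CN as a non-numerical core of Bayesian belief, and observed that it lacks Savage's Sure Thing Principle. This paper determines the cost of adding that principle.

For a single agent, satisfiability is NP-complete both for CN and for weight models. We show that it is 2NEXPTIME-complete for CN with the Sure Thing Principle, taken in Savage's two-clause form and under every condition. It remains so after adding any finite set of axioms valid in weight models, and after adding public announcements. The same proof shows that satisfiability for de Finetti's axioms of qualitative probability is 2NEXPTIME-complete.

The lower bound needs no nested beliefs. It uses a short formula to force gaps in the agent's scale of likelihood. The gaps then determine the relative likelihoods of exponentially many events.

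## 1 Introduction

This paper asks how hard it is to reason about belief with principles that stop short of numerical probability.

Van Eijck and Li [4] read $B(\varphi,\psi)$ as saying that, given $\varphi$, the agent would bet on $\psi$ against its negation. In a weight model this means that $\varphi\wedge\psi$ outweighs $\varphi\wedge\neg\psi$. Their logic CN keeps a few consequences of this reading. It does not relate beliefs held under different conditions, so it misses the Sure Thing Principle [12]. They recover the full logic of weight models with an infinite scheme (A4), which expresses the cancellation conditions of [9, 13].

Between these two ends lie the systems that can be defended axiom by axiom, including de Finetti's qualitative probability [6]. For a single agent we obtain the following picture.

| Logic | Satisfiability |
|---|---|
| CN | NP-complete |
| CN, the Sure Thing Principle, and any finite set of axioms valid in weight models | 2NEXPTIME-complete |
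| The logic of weight models | NP-complete (by [5]) |

The main obstacle to the lower bound is that a short formula records only a few bets. Suppose Alice is told the total weights of a few groups of tickets in a huge lottery. If she is a Bayesian, this never commits her to many tickets, because a few linear conditions always have a solution of small support.

Now suppose that every ticket has a nominal weight, and that Alice knows two more things. Any ticket that deviates noticeably from its nominal weight deviates substantially, and no group of tickets deviates enormously. Then only a few tickets deviate noticeably. If there are any, one of the measured groups contains exactly one of them, and its total is wrong. So there are none. Repeating this argument at finer and finer scales determines every ticket. We show that the Sure Thing Principle lets a short formula supply such knowledge at exponentially many scales, and that no finite set of Bayesian axioms prevents this.

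Section 2 gives the semantics and the main theorems. Section 3 shows how a few beliefs can impose many rules of addition. Section 4 applies this twice to prove the lower bound. Section 5 gives the upper bound and some consequences, and Section 6 discusses related work and open questions.

## 2 Conditional Neighbourhoods and the Sure Thing Principle

We use the language of [4] with one agent:
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid B(\varphi,\varphi).$$
Write $\check B(\varphi,\psi)$ for $\neg B(\varphi,\neg\psi)$. Truth at a world depends only on its knowledge cell, so we consider models with a single cell.

A *bet* on a set $W$ is a vector $x\in\{-1,0,1\}^W$. Its support is the condition under which it is made. Bets are *disjoint* if their supports are. Write $x<x'$ if $x$ and $x'$ are distinct, have the same support, and satisfy $x\le x'$ pointwise.

**Definition 1.** A *frame* is a pair $(W,f)$, where $W\ne\emptyset$ and $f$ maps bets to $\{-1,0,1\}$, such that:

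- $f$ is odd, that is, $f(-x)=-f(x)$;
- **(sc)** if $x<x'$ and $f(x)\ge0$, then $f(x')=1$.

Under a valuation, $B(\varphi,\psi)$ is true iff $f(1_{[\![\varphi\wedge\psi]\!]}-1_{[\![\varphi\wedge\neg\psi]\!]})=1$.

These are exactly the one-cell structures of [4], through the correspondence
$$N(X)=\{Y\subseteq X: f(1_Y-1_{X\setminus Y})=1\}.$$
By (sc), $f(1_X)=1$ for every non-empty $X$. A *weight model* has $f(x)=\operatorname{sgn}\sum_w\mathbb L(w)x(w)$, for positive rational weights $\mathbb L(w)$ with finite sum.

Savage's informal statement of the Sure Thing Principle [12, pp. 21–22] has a weak clause and a strict clause. For belief under an arbitrary condition $\chi$, they read:

- **(ST1)** $\check B(\chi\wedge\varphi,\psi)\wedge\check B(\chi\wedge\neg\varphi,\psi)\to\check B(\chi,\psi)$;
- **(ST2)** $B(\chi\wedge\varphi,\psi)\wedge\check B(\chi\wedge\neg\varphi,\psi)\to B(\chi,\psi)$.

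The formula considered in [4] is weaker: it has $\chi=\top$ and two strict premises. A frame validates (ST1) and (ST2) iff it satisfies

- **(ST)** if $x,y$ are disjoint and $f(x),f(y)\ge0$, then $f(x+y)=\max(f(x),f(y))$.

We call these *Sure Thing frames*. By oddness, (ST) also holds with the signs reversed. In particular, if $f(e)=0$, then $f(x+e)=f(x)$ for every $x$ disjoint from $e$. Transitivity is not assumed.

**Definition 2.** A finite frame is *$k$-Bayesian* if for any $k$ bets there are positive rational weights that give those bets the same signs as $f$.

**Lemma 3.** *A formula that is valid in weight models and has at most $k$ belief subformulas is valid in every $k$-Bayesian frame.*

*Proof.* Given a valuation, choose weights that agree with $f$ on the bets denoted by the belief subformulas. By induction, each subformula has the same truth set in the two models. ∎

Recall that 2NEXPTIME is nondeterministic time $2^{2^{\mathrm{poly}(n)}}$.

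**Theorem 4.** *Let $k\ge3$ and $A\in\mathrm{2NEXPTIME}$. From a string $s$ one can compute in polynomial time a formula $\varphi_s$ such that:*

1. *if $s\in A$, then $\varphi_s$ is satisfiable in a $k$-Bayesian frame;*
2. *if $s\notin A$, then $\varphi_s$ is satisfiable in no Sure Thing frame.*

*The formula is a conjunction of formulas $B(\alpha,\beta)$ and $\neg B(\alpha,\beta)$ with $\alpha,\beta$ propositional.*

For a set $\Sigma$ of formulas, let $\mathrm{Sat}(\Sigma)$ be the set of formulas satisfiable in a frame that validates $\Sigma$.

**Theorem 5.** *Let $\Sigma$ be a finite set of formulas valid in weight models that contains (ST1) and (ST2), written with three proposition letters. Then $\mathrm{Sat}(\Sigma)$ is 2NEXPTIME-complete.*

Theorem 4 is proved in Section 4 and Theorem 5 in Section 5. The two ends of the interval are much easier.

**Proposition 6.** *Satisfiability in arbitrary frames and satisfiability in weight models are both NP-complete.*

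*Proof.* See Appendix B. ∎

## 3 Addition Rules as Beliefs

**Definition 7.** A *name* is a bit string of a fixed length, together with a sign. The name $-v$ is $v$ with its sign changed. A *rule* of arity $p\in\{2,3\}$ is a tuple of names
$$c=(v_1,\dots,v_p\Rightarrow v_0).$$
A *rule system* is a set of rules of one arity, given by a Boolean circuit that recognises them.

Each rule $c$ has its own formal symbols $c_1,\dots,c_p$, called its *ports*. Let $\mathbb V$ be the real vector space whose basis consists of the positive names and all ports. A *state* is $0$, a name, or a combination $\sum_i a_ic_i$ of the ports of a single rule with $a_i\in\{-1,0,1\}$.

For each rule, $c_i$ is *linked* to $v_i$, and $c_1+\dots+c_p$ is linked to $v_0$. Linking is symmetric, and the negatives of linked states are also linked.

A rule says that $v_1+\dots+v_p$ may be replaced by $v_0$ in comparisons with bets. This is weaker than an equation.

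**Example 8.** Read as an equation, the rule $\delta,\delta\Rightarrow\delta$ gives $\delta=0$. Read as an inference, it says that two disjoint bets, each worth less than $\delta$, are together worth less than $\delta$. This is correct for a positive $\delta$ whenever no bet has a value in $[\delta,2\delta]$. Thus a rule can assert a gap in the scale.

The next lemma implements exponentially many rules by polynomially many indifferences, called pins. Part (b) will give the inferences. Parts (c) and (d) will let us give linked states different values without $k$ bets revealing the difference.

**Lemma 9 (Simulation).** *For every $k\ge3$ there are constants $E,C\ge1$ with the following property. To every rule system one can associate a finite set $U$ of worlds, arranged in a rectangle with at most $C$ columns, together with:*

- *a set of bets on $U$, the* pins, *closed under negation;*
- *a bet $\hat v$ for each name $v$, with $\widehat{-v}=-\hat v$;*
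- *a list of integer linear forms on $\mathbb R^U$, the* checks, *each with coefficients of total absolute value at most $C$.*

*Call a vector* balanced *if all checks vanish on it. Call a bet* thin *if it has at most $E$ non-zero entries in each row. Call a vector* moderate *if it is the sum of a bet and two thin bets. Let $\equiv$ be the least equivalence relation on bets such that $x\equiv x+e$ whenever $e$ is a pin disjoint from $x$. Then the following hold.*

**(a)** *Pins are thin and balanced, and each $\hat v$ is balanced. For each world $w$, some check is non-zero on $1_w$, and the last such check is positive on $1_w$.*

**(b)** *For each rule $v_1,\dots,v_p\Rightarrow v_0$ there are pairwise disjoint bets $u_i\equiv\hat v_i$ with $u_1+\dots+u_p\equiv\hat v_0$.*

**(c)** *Each balanced moderate vector $y$ has a non-empty set of states, its* readings, *any two of which are equal or linked. The readings of $-y$ are their negatives. The only reading of $0$ is $0$, and $v$ is a reading of $\hat v$. Two balanced moderate vectors that differ by a pin share a reading.*

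**(d)** *For any $k$ balanced moderate vectors there is a linear map $\Psi:\mathbb R^U\to\mathbb V$ that sends each to one of its readings.*

**(e)** *If the circuit has size $m$, there are $m^{O(1)}$ worlds, pins and checks. Worlds and pins have codes of length $O(\log m)$. Given access to the gates of the circuit and the bits of $v$, time $(\log m)^{O(1)}$ suffices to recognise codes, find the column of a world, negate a pin, and compute an entry of a pin or of $\hat v$.*

*Proof.* See Appendix A. ∎

## 4 Hardness for Sure Thing Frames

We apply Lemma 9 twice. An *inner* system simulates the computation, but has exponentially many pins. An *outer* system, with polynomially many pins, forces all the inner pins to be negligible.

Fix $k$ and a machine for $A$. Constants may depend on both. The words "polynomial" and "exponential" refer to $|s|$.

### 4.1 Writing the Formula

**The inner system.** Cook's tableau construction [2] gives a 3CNF formula $F$ that is satisfiable iff $s\in A$. A variable of $F$ consists of a time, a tape position and a bounded label, so it has exponentially many bits. We pad short clauses by repeating a literal.

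Whether three literals form a clause depends only on their signs and labels, on which of their numbers are equal or consecutive, and on which of these numbers equal $0,\dots,|s|+1$ or the largest number. So the clauses are recognised by an exponential-size circuit built from equality and successor testers. Each gate of this circuit is computable from its number in polynomial time.

The inner names include the literals and a name $g$, coded by the all-zero string. For each clause $\kappa=(\ell_1,\ell_2,\ell_3)$ they also include new names $\kappa_i',\kappa_i''$, for $i=1,2,3$. The inner rules are
$$\ell_i,\ell_i,\ell_i\Rightarrow\kappa_i',\qquad \kappa_i',\kappa_i',\kappa_i'\Rightarrow\kappa_i'',\qquad \kappa_1'',\kappa_2'',\kappa_3''\Rightarrow g.$$
They are recognised by a circuit of the same kind.

Lemma 9 gives inner worlds $U_{\rm in}\subseteq\{0,1\}^n$, with $n$ polynomial. Number the inner checks $\lambda_2,\dots,\lambda_h$, adding zero checks if necessary so that $h$ is an easily computed exponential number. Put $\theta=1/\sqrt2$ and fix a constant $r$ with
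$$2^r\theta>\max(100,3C).$$
Pad the codes so that $n>2^{r+2}$.

**Offsets.** We use real polynomials in an indeterminate $\omega$. The sign of a polynomial is the sign of its leading coefficient. For $0\le l\le h$ and $0\le i\le r$, put
$$o_{(r+1)l+i}=2^i\theta\,\omega^l,\qquad \eta_l=2^r\theta\,\omega^l.$$
Thus $r+1$ steps along the sequence $o_0,o_1,\dots$ lead from $\eta_l$ to $\eta_{l+1}$.

**Descriptions.** There are two kinds of *descriptions* of bets on $U_{\rm in}$.

- A *list* is a bet $\pm1_X$, given explicitly, where $X$ lies in one column and $|X|\le2^{r+1}$. This includes the list $0$.
- A pair $(y,Q)$ describes the restriction of $y$ to $Q$. Here $y$ is an inner pin or plus or minus the indicator of a column, and $Q$ is a subcube of $\{0,1\}^n$.

When $Q$ is a single point, we identify $(y,Q)$ with the corresponding list, which is $0$ or $\pm1_w$. A pin $e$ is described by $(e,\{0,1\}^n)$. All described bets are thin. We use the same letter for a description and its bet.

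A *splitting* is a triple $(y_1,y_2,y_0)$ of descriptions of one of two forms. Either all three are lists, with $y_1,y_2$ disjoint and $y_0=y_1+y_2$. Or the triple is $((y,Q_1),(y,Q_2),(y,Q))$, where $Q_1,Q_2$ are the two halves of $Q$ along some coordinate, in either order.

**The outer system.** Its names are the pairs $\langle y,o\rangle\ne\langle0,0\rangle$, where $y$ is a description and $o$ is $0$ or $\pm o_j$. We code them so that $-\langle y,o\rangle=\langle-y,-o\rangle$. Put $\delta=\langle0,\eta_0\rangle$.

For every splitting $(y_1,y_2,y_0)$ there are rules
$$\langle y_1,o\rangle,\ \langle y_2,o'\rangle\Rightarrow\langle y_0,o''\rangle$$
with the following offsets, whenever all three pairs are names.

| Rule | $(o,o',o'')$ |
|---|---|
| doubling | $(o_j,o_j,o_{j+1})$ |
| absorption | $(\eta_l,\eta_l,\eta_l)$ |
| domination | $(\eta_l,-\eta_l,\eta_l)$ |
| cancellation | $(\eta_l,-\eta_l,0)$ |

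There are two further kinds of rules, for all descriptions $y$ and all inner pins $e$:

- the *top rule* $\langle0,\eta_h\rangle,\langle0,\eta_h\rangle\Rightarrow\langle y,\eta_h\rangle$;
- the *pin rule* $\langle e,\eta_0\rangle,\delta\Rightarrow\delta$.

Outer names have polynomial length, and outer rules are recognisable in polynomial time by Lemma 9(e). So Lemma 9 gives polynomially many outer worlds $U_{\rm out}$ and outer pins. Let $W$ be the disjoint union of $U_{\rm out}$ and $U_{\rm in}$.

**The requirements.** Let $f$ be a sign function on bets on $W$. For a bet $x$ on $U_{\rm in}$ and an outer name $v$, write $x\succ v$, $x\approx v$ or $x\prec v$ according as $f(x-\hat v)$ is $1$, $0$ or $-1$. The symbols $\succeq$ and $\preceq$ have the usual meaning. We require:

- **(R1)** $f(e)=0$ for every outer pin $e$;
- **(R2)** $y\approx\langle y,0\rangle$ for every description $y=(\pm1_X,Q)$, where $X$ is a column and $Q$ fixes at most $2^{r+2}$ bits;
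- **(R3)** $0\prec\langle0,o_0\rangle$;
- **(R4)** $\hat g\succ\delta$.

These prescribe $f$ on polynomially many bets, whose entries are computable in polynomial time. Code the worlds of $W$ by bit strings. Take a circuit for membership in $W$ and, for each prescribed bet $x$, circuits for "$x(w)\neq0$" and "$x(w)=1$". Introduce a proposition letter for each code bit and each gate. Let $\alpha_x,\beta_x$ be the two output letters for $x$. Let $\gamma$ say that all gate letters have their correct values and that the code belongs to $W$.

Express $f(x)=1$ by $B(\gamma\wedge\alpha_x,\beta_x)$, express $f(x)=-1$ by $B(\gamma\wedge\alpha_x,\neg\beta_x)$, and express $f(x)=0$ by the negations of both. The formula $\varphi_s$ is the conjunction of the requirements so expressed.

### 4.2 From Beliefs to an Assignment

**Lemma 10.** *Let $f$ be an odd sign function on bets on $W$ that satisfies (ST), (R1)–(R4), and $f(1_w)\ge0$ for all $w$. Then $F$ is satisfiable.*

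*Proof.* **Step 1: outer rules are sound.** Let $v_1,v_2\Rightarrow v_0$ be an outer rule, and let $x_1,x_2$ be disjoint bets on $U_{\rm in}$. We claim:

> If $x_1\succeq v_1$ and $x_2\succeq v_2$, then $x_1+x_2\succeq v_0$. The conclusion is strict if a premise is. The same holds for $\preceq$.

By (R1) and (ST), adding or removing a disjoint outer pin never changes the value of $f$. With $u_1,u_2$ from Lemma 9(b), we therefore have
$$f(x_i-\hat v_i)=f(x_i-u_i),\qquad f(x_1+x_2-\hat v_0)=f\big((x_1-u_1)+(x_2-u_2)\big).$$
The bets $x_1-u_1$ and $x_2-u_2$ are disjoint, so (ST) gives the claim.

**Step 2: bounded descriptions.** Call a description $y$ *$l$-bounded* if $y\prec\langle y,\eta_l\rangle$. By oddness, $-y$ is $l$-bounded iff $y\succ\langle y,-\eta_l\rangle$.

By (R3) and doubling, the list $0$ is $l$-bounded for every $l$. By absorption and induction on the dimension of $Q$, a description $(y,Q)$ is $l$-bounded whenever all its one-point restrictions are.

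**Step 3: there are no isolated exceptions.** Let $w$ lie in a column $X$, let $\epsilon=\pm1$, and let $Q\ni w$ be a subcube fixing at most $2^{r+2}$ bits. Suppose that $-\epsilon1_{w'}$ is $l$-bounded for all $w'\in X\cap Q$ other than $w$. We claim that $\epsilon1_w$ is $l$-bounded.

Choose subcubes $\{w\}=Q_0\subset Q_1\subset\dots\subset Q_t=Q$, each a half of the next. Here $t\ge1$, since $n>2^{r+2}$. Put $y_i=(\epsilon1_X,Q_i)$ and $y_i'=(\epsilon1_X,Q_{i+1}\setminus Q_i)$. Step 2 gives $y_i'\succ\langle y_i',-\eta_l\rangle$.

If the claim fails, then $y_0\succeq\langle y_0,\eta_l\rangle$. Domination gives $y_i\succeq\langle y_i,\eta_l\rangle$ for all $i<t$. Cancellation then gives $y_t\succ\langle y_t,0\rangle$, contrary to (R2).

**Step 4: every description is $l$-bounded.** We use downward induction on $l$. By Step 2 it is enough to treat the lists $\pm1_w$.

Let $l=h$. From $f(-1_w)\le0$ and $0\prec\langle0,\eta_h\rangle$, (ST) gives $-1_w\prec\langle0,\eta_h\rangle$. The top rule now shows that $-1_w$ is $h$-bounded, for every $w$. Step 3, with $Q$ the whole cube, shows the same for $1_w$.

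Now assume the claim for $l+1$, and fix a column. Suppose that, for some sign $\epsilon$, the column contains a set $Y$ of $2^{r+1}$ worlds with $\epsilon1_w\succeq\langle\epsilon1_w,\eta_l\rangle$. Joining them in $r+1$ rounds of doubling gives
$$\epsilon1_Y\succeq\langle\epsilon1_Y,\eta_{l+1}\rangle,$$
contrary to the induction hypothesis.

So the column has fewer than $2^{r+2}$ *exceptional* worlds, meaning worlds $w$ for which $1_w$ or $-1_w$ is not $l$-bounded. Any exceptional world can be separated from all the others by fixing fewer than $2^{r+2}$ bits. Step 3, applied with both signs, then shows that it is not exceptional. Hence there are none.

**Step 5: reading off the assignment.** Call a bet $x$ on $U_{\rm in}$ *low* if $x\prec\delta$. By absorption, a sum of disjoint low bets is low. By (ST) and $0\prec\delta$, every $x$ with $f(x)\le0$ is low.

Every inner pin is $0$-bounded by Step 4, so it is low by the pin rule. Pins are closed under negation, so each inner pin $e$ also satisfies $e\succ-\delta$. Let $x$ be disjoint from $e$. If $x$ is low, so is $x+e$. If $x\succeq\delta$, domination gives $x+e\succ\delta$. Thus being low is invariant under the inner relation $\equiv$.

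By Lemma 9(b), if the three premises of an inner rule have low bets, then so does its conclusion. For each variable of $F$, choose one of its two literals $\ell$ with $f(\hat\ell)\le0$, and make that literal false. If some clause had three false literals, the rules for that clause would make $\hat g$ low, contrary to (R4). So the assignment satisfies $F$. ∎

Suppose that $\varphi_s$ holds in a Sure Thing frame $(W',f')$. Each world satisfying $\gamma$ carries the code of a member of $W$. Pull a bet $x$ on $W$ back along these codes, extend it by zero outside $\gamma$, and let $f(x)$ be the value of $f'$ on the result. This $f$ satisfies the hypotheses of Lemma 10, even if some codes are not realised. That proves part 2 of Theorem 4.

### 4.3 From an Assignment to Beliefs

**Lemma 11.** *If $F$ is satisfiable, there is a $k$-Bayesian frame $(W,f)$ satisfying (R1)–(R4).*

*Proof.* **Step 1: values of inner states.** Call two non-zero integers *alike* if they have the same sign and no number $2^i\theta$ lies between their absolute values. The integers within each of the ranges $3$–$5$, $6$–$11$, $12$–$22$ and $46$–$90$ are alike.

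Fix a satisfying assignment. Give true literals the value $4$, false literals the value $-4$, and $g$ the value $64$. In each clause select one position that holds a true literal. Let $\epsilon_i$ be the sign of the value of $\ell_i$, and assign values as follows.

| | selected $i$ | other $i$ |
|---|---|---|
| each port of the rule for $\kappa_i'$ | $4$ | $3\epsilon_i$ |
| $\kappa_i'$ | $16$ | $8\epsilon_i$ |
| each port of the rule for $\kappa_i''$ | $16$ | $6\epsilon_i$ |
| $\kappa_i''$ | $64$ | $16\epsilon_i$ |
| port $i$ of the rule for $g$ | $64-S/2$ | $12\epsilon_i$ |

Here $S\in\{0,\pm24\}$ is the sum of the two unselected ports of the last rule. Give unused names the value $0$, and extend linearly to a map $\mathrm{val}$. Every state has an integer value of absolute value at most $100$, and linked states have alike values.

**Step 2: signs of inner vectors.** For a moderate vector $y$ on $U_{\rm in}$, put
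$$D(y)=d\,\omega+\sum_{l=2}^h\lambda_l(y)\,\omega^l.$$
Here $d$ is the value of a reading of $y$ if $y$ is balanced, and $d=0$ otherwise. The entries of $y$ have absolute value at most $3$. So all coefficients of $D(y)$ are integers of absolute value less than $2^r\theta$.

Call $o$ *permitted* if it is $0$, $\pm o_j$, $\pm2\eta_l$ or $\pm3\eta_l$. For permitted $o$, put
$$G(y,o)=\operatorname{sgn}(D(y)+o).$$
This does not depend on the reading, because different readings have alike values. It also satisfies $G(-y,-o)=-G(y,o)$. We need three further facts.

- **(G1)** $G(y,\eta_l)=G(y,2\eta_l)$, and for $l<h$ both equal $G(y,\theta\omega^{l+1})$. Indeed, if $D(y)$ has degree greater than $l$, all three equal the sign of $D(y)$, since $\theta<1$. Otherwise all three equal $1$.
- **(G2)** $G(y,\eta_h)=1$.
- **(G3)** $G(x+e,o)=G(x,o)$ for every bet $x$ and inner pin $e$. Indeed, the checks agree on $x$ and $x+e$, and if these vectors are balanced they share a reading.

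**Step 3: the frame.** Give each outer name $\langle y,o\rangle$ the *content* $(y,o)$, and give unused names the content $(0,0)$. Give each port the content of the corresponding premise, with one exception: the first port of a domination rule gets $(y_1,2\eta_l)$. Extend linearly. The content of any state is then a sum of two thin bets, paired with a permitted offset.

If linked outer states have contents $(y,o)$ and $(y',o')$, then
$$G(x+y,o)=G(x+y',o')\quad\text{for every bet }x\text{ on }U_{\rm in}.\tag{1}$$
For rules arising from splittings, the two contents are equal or (G1) applies. For the top rule use (G1) and (G2), and for the pin rule use (G1) and (G3). Negated links follow from the oddness of $G$.

Now let $x=x_{\rm out}+x_{\rm in}$ be a bet on $W$. If $x_{\rm out}$ is not balanced, let $f(x)$ be the sign of the last outer check that is non-zero on it. Otherwise take a reading of $x_{\rm out}$, with content $(y,o)$, and put
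$$f(x)=G(x_{\rm in}+y,o).$$
By (1) and Lemma 9(c), $f$ is well defined and odd.

Outer pins have the reading $0$, so (R1) holds. The bets in (R2), (R3) and (R4) receive the signs $G(0,0)=0$, $G(0,-o_0)=-1$ and $\operatorname{sgn}(64\omega-\eta_0)=1$, as required.

**Step 4: any $k$ bets have weights.** Fix $k$ bets. Apply Lemma 9(d) to those of their outer parts that are balanced, obtaining $\Psi_{\rm out}$. For any $x\in\mathbb R^W$, let $(y,o)$ be the content of $\Psi_{\rm out}(x_{\rm out})$, and put $Y(x)=x_{\rm in}+y$ and $O(x)=o$. Both maps are linear.

For the chosen bets with balanced outer part, the vectors $Y(x)$ are moderate. Apply Lemma 9(d) to those of them that are balanced, obtaining $\Psi_{\rm in}$. Consider the following list of linear forms in $x$. First come the coefficients of
$$\mathrm{val}(\Psi_{\rm in}Y(x))\,\omega+\sum_{l=2}^h\lambda_l(Y(x))\,\omega^l+O(x),$$
in increasing order of degree. Then come the outer checks.

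On each chosen bet, $f$ is the sign of the last non-zero form, or $0$ if all forms vanish. This is immediate from the definitions, except when $x_{\rm out}$ is balanced and $Y(x)$ is not. In that case some $\lambda_l(Y(x))$ is a non-zero integer. The coefficients of $O(x)$ are zero or irrational and cannot cancel it. Hence the coefficient of $\omega$ plays no role, and the assertion holds in this case too.

On each $1_w$, the last non-zero form is positive by Lemma 9(a). Adding the forms with sufficiently fast increasing positive coefficients therefore gives positive real weights that agree with $f$ on the chosen bets. These weights solve a finite system of integer linear equations and strict inequalities, so rational weights exist too.

Finally, (sc) concerns two bets at a time and holds for positive weights. So $(W,f)$ is a frame, and it is $k$-Bayesian. ∎

Giving each world its own code and the correct gate values makes $\varphi_s$ true. This completes the proof of Theorem 4.

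## 5 Upper Bounds and Consequences

*Proof of Theorem 5.* By Lemma 3, all $k$-Bayesian frames validate $\Sigma$ when $k$ is large enough. All frames that validate $\Sigma$ are Sure Thing frames. So Theorem 4 gives hardness.

For the upper bound, let $\varphi$ have $n$ letters and hold in a frame $(W,f)$ that validates $\Sigma$. Let $\pi$ send each world to its valuation on these letters. On the image of $\pi$, put $f^*(x)=f(x\circ\pi)$. This defines a frame with at most $2^n$ worlds. Every valuation on it lifts to $W$ with the same truth values, so it validates $\Sigma$ and satisfies $\varphi$.

A frame with $N$ worlds can be guessed in time $2^{O(N)}$. Checking the frame conditions, the fixed axioms under all valuations, and $\varphi$ takes time $2^{O(N)}|\varphi|^{O(1)}$. With $N\le2^n$ this is doubly exponential. ∎

### Public Announcement

**Corollary 12.** *Theorem 5 remains true when the input formula may contain the announcement operators $[\varphi]$ and $[\pm\varphi]$ of [4].*

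*Proof.* The reduction axioms of [4] give an equivalent announcement-free formula in the same letters, so the same bound on the number of worlds applies. In the guessed frame we evaluate the original formula directly, computing one updated model for each occurrence of an announcement. ∎

### Comparative Probability

A *qualitative probability* [6] is a total preorder $\succcurlyeq$ on an algebra of subsets of $W$ with the following properties. Every $X$ satisfies $X\succcurlyeq\emptyset$, and $W$ is strictly above $\emptyset$. Moreover, $X\succcurlyeq Y$ iff $X\cup Z\succcurlyeq Y\cup Z$, whenever $Z$ is disjoint from $X\cup Y$.

**Corollary 13.** *It is 2NEXPTIME-complete to decide whether a Boolean combination of comparisons between propositional formulas holds in some qualitative probability.*

*Proof.* Take $k=3$ in Theorem 4, and read $B(\alpha,\beta)$ as saying that $\alpha\wedge\beta$ is strictly more probable than $\alpha\wedge\neg\beta$.

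A $3$-Bayesian frame gives a qualitative probability if we put $X\succcurlyeq Y$ iff $f(1_X-1_Y)\ge0$, since each instance of the axioms involves at most three bets.

Conversely, a qualitative probability assigns a sign to $1_X-1_Y$ by comparing $X$ with $Y$. This assignment is odd and non-negative on indicators. It satisfies (ST), because for four disjoint sets $X\succcurlyeq Y$ and $X'\succcurlyeq Y'$ give
$$X\cup X'\succcurlyeq Y\cup X'\succcurlyeq Y\cup Y',$$
with strictness preserved. So Lemma 10 applies to its pullback. For the upper bound, guess the order on the algebra generated by the letters. ∎

### The Size of Models

A formula satisfiable in weight models has one of linear size [5]. This fails for every logic in Theorem 5.

**Corollary 14.** *For $\Sigma$ as in Theorem 5 there are $\varepsilon>0$ and infinitely many $\varphi\in\mathrm{Sat}(\Sigma)$ such that every frame validating $\Sigma$ and satisfying $\varphi$ has at least $2^{|\varphi|^\varepsilon}$ worlds.*

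*Proof.* Otherwise the algorithm above would run in nondeterministic time $2^{O(2^{n^\varepsilon})}$ on inputs of length $n$, for every $\varepsilon>0$. By hardness, all of 2NEXPTIME would lie in $\mathrm{NTIME}(2^{2^n})$. This contradicts the nondeterministic time hierarchy theorem [14]. ∎

## 6 Conclusions and Future Work

Van Eijck and Li sought a core logic of belief that is compatible with Bayesian reasoning but more general. For one agent, a finitely axiomatised extension of CN of this kind cannot contain (ST1) and (ST2) and have a satisfiability problem easier than 2NEXPTIME.

The difference between de Finetti's axioms and probability was discovered by Kraft, Pratt and Seidenberg [9]. The closest work on complexity is by Ibeling, Icard, Mierzewski and Mossé [8], building on [5]. They show that comparative probability, interpreted by measures, is NP-complete and not finitely axiomatisable, and they examine the idea that qualitative reasoning is simpler than numerical reasoning. Theorem 5 shows that each finite approximation containing the Sure Thing Principle is provably much harder than its limit. Generality alone does not cause this, since the comparative logic of sets of measures is still NP-complete [7].

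Hardness results are known for other ordinal problems. Testing consumption data for separability is NP-complete [3], and dominance in conditional importance networks is PSPACE-complete [1]. Maly [10] studies the complexity of lifting orders to families of sets. None of these results is used here. We do use three familiar devices: succinct descriptions of large instances [11], extra variables for gates [16], and the replacement of monomials by new variables, as in the Sherali–Adams hierarchy [15].

Two questions remain open. Our proof adds and removes indifferences, so it does not cover the version of the Sure Thing Principle in which both premises are strict. It would be good to know whether that version, imposed under every condition, is equally hard. Also, our upper bound concerns one agent, and does not address axioms that relate the beliefs of different agents.

## Appendix A. Proof of the Simulation Lemma

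A state will be stored in many registers at once. The worlds leave enough room to rewrite one register at a time, but not enough to corrupt many of them.

A *test* is an integer linear form. An integer vector *passes* it if its value lies in $\{-1,0,1\}$. A linear equation $\ell=0$ is expressed by the test $2\ell$.

### Tables

Add a variable for each gate of the circuit [16]. This gives a 3CNF whose solutions correspond one-to-one to the rules. We identify a rule with its solution, so that the bits and signs of its names are among its bits.

For a bit string $c$, let $\nu_d(c)$ be the vector of all products $\prod_{j\in I}c(j)$ with $|I|\le d$, including the empty product. A *table of degree $d$* is any integer vector $\tau$ with the same index set. An integer-valued function $\xi$ of at most $d$ bits is a unique integer combination of these monomials. Let $\tau[\xi]$ be the same combination of the entries of $\tau$. Then $\nu_d(c)[\xi]=\xi(c)$.

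Impose the tests $\tau[\xi]$ for all $\{-1,0,1\}$-valued functions $\xi$ of at most $d$ bits. We claim that the tables passing them are exactly $0$ and the tables $\pm\nu_d(c)$.

These tables clearly pass. Conversely, let $\tau$ pass, fix $I$ with $|I|\le d$, and apply $\tau$ to the indicators of the patterns on $I$. The resulting integers sum to $\tau[1]$, and their absolute values sum to at most $1$.

- If $\tau[1]=0$, they all vanish. Hence $\tau=0$.
- If $\tau[1]=\pm1$, exactly one pattern on each $I$ has a non-zero value. By linearity it agrees with the patterns selected on the singletons of $I$. These patterns define a string $c$ with $\tau=\pm\nu_d(c)$.

For a *rule table*, with $d\ge3$, also impose $\tau[\xi]=0$ whenever $\xi$ indicates that a clause of the 3CNF is false. Then $c$ must be a rule.

### Registers and Witnesses

Put $d=k$. A *register* $X$ consists of a table $X^0$ for unsigned names and rule tables $X^1,\dots,X^p$, all of degree $d$. Define a linear map $\mathrm{enc}$ on $\mathbb V$ by sending a positive name $v$ to $\nu_d(v)$ in table $0$, and a port $c_i$ to $\nu_d(c)$ in table $i$.

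Besides the table tests, impose
$$X^0[1]\pm X^i[1],\qquad X^i[\xi_j]\pm X^{i'}[1-\xi_j],$$
for distinct $i,i'\ge1$ and all $j$, where $\xi_j$ is the $j$th bit. The first family says that a name and a port cannot both be present. The second says that all ports present belong to one rule. So a register passes iff it encodes a state, and this state is unique.

A *witness* $T$ consists of rule tables $T^0,\dots,T^p$ of degree $d+1$. Impose their table tests and the tests $T^i[1]\pm T^{i'}[1]$ for $i\ne i'$. A passing witness has at most one non-zero table.

There is an integer linear map $\Pi$ from witnesses to registers that sends $\nu_{d+1}(c)$ in table $i$ to
$$\mathrm{enc}(c_i-v_i)\ \text{ if }i\ge1,\qquad \mathrm{enc}(c_1+\dots+c_p-v_0)\ \text{ if }i=0.$$
It exists because each coordinate of these vectors depends on at most $d+1$ bits of $c$. The extra bit is the sign of a name.

For a triple $(X,X',T)$, impose the tests on its three parts and the equations $X-X'=\Pi T$. Close the tests under negation.

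**Claim.** *Some $T$ makes $(X,X',T)$ pass iff $X$ and $X'$ encode equal or linked states.*

For equal states take $T=0$. For linked states take $\pm\nu_{d+1}(c)$ in the appropriate table. Conversely, let the triple pass with $T\ne0$. Then $\Pi T$ has both a non-zero name part and a non-zero port part. So one of the two states is a name and the other is a combination of ports. Comparing the two parts separately shows that the states are linked. This proves the claim.

Passing triples have entries in $\{-1,0,1\}$. Let $H\ge2$ bound the total absolute value of the coefficients of every test. It can be chosen to depend only on $k$.

### Worlds and Pins

Put
$$E=2H,\qquad q=6H+3,\qquad b=8H+5,\qquad M=2qk+2.$$
A *configuration* $z$ consists of $M$ registers and a witness for each pair of them. Its entries may be arbitrary integers. A pair of registers is *bad* if its triple fails a test.

Each row $j$ of $U$ carries a linear form $a_j$ on configurations. There is one row for each coordinate of $z$, whose form is that coordinate. There is also one row for each choice of $q$ disjoint pairs of registers and of one test for each pair, whose form is the sum of these $q$ tests.

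Each row has $b$ *places*. Place $i$ of row $j$ consists of two worlds, $(j,i,+)$ and $(j,i,-)$. So there are $2b$ columns.

For $y\in\mathbb R^U$, put $\sigma_j(y)=\sum_iy(j,i,+)$. Let $z(y)$ have as its coordinates the values $\sigma_j(y)$ in the coordinate rows. The checks are
$$\sigma_j(y)-a_j(z(y))\ \text{ for all }j,\qquad\text{followed by}\qquad y(j,i,+)+y(j,i,-)\ \text{ for all }j,i.$$
The constant $C=b(2+qH)$ suffices. The last check that is non-zero on $1_w$ is the one for the place of $w$, and its value is $1$.

A balanced bet is a placement of positive and negative tokens, at most one in each place, whose signed total in row $j$ is $a_j(z)$ for some configuration $z$. We say that it *represents* $z$. If $|a_j(z)|\le b$ for all $j$, let $[z]$ be the representation that fills the first $|a_j(z)|$ places of row $j$ with tokens of the appropriate sign.

There are two kinds of pins:

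- *swaps*, consisting of one positive and one negative token in the same row;
- the bets $[\iota]$, where $\iota$ is plus or minus a unit configuration.

A coordinate belongs to the triple of at most one of any $q$ disjoint pairs, so $|a_j(\iota)|\le H$. Hence all pins are thin and balanced.

For a state $\alpha$, let $\bar\alpha$ have $\mathrm{enc}(\alpha)$ in every register and all witnesses zero. It passes every test, so $|a_j(\bar\alpha)|\le q$. Put $\hat v=[\bar v]$. This establishes **(a)**.

### Proof of (b)

First, any two representations of the same configuration are equivalent, provided both have at least two free places in every row. Indeed, we can cancel opposite tokens by removing swaps. To move a token to a free place, add a swap that puts a token of the same sign there and an opposite token in a second free place. Then remove the opposite token together with the original one.

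Second, let $|a_j(z)|\le q+H$ for all $j$, and let $\iota$ be a signed unit configuration. Represent $z$ with $|a_j(z)|$ tokens in row $j$, avoiding the support of $[\iota]$, and add $[\iota]$. This uses at most $q+2H=b-2$ places in each row. Hence $[z]\equiv[z+\iota]$.

Third, let $\alpha$ and $\beta$ be linked. Let $z_t$ encode $\beta$ in the first $t$ registers and $\alpha$ in the others. Give it zero witnesses on pairs with equal states, and one fixed passing witness on the mixed pairs. Then $z_t$ has no bad pairs, $z_0=\bar\alpha$ and $z_M=\bar\beta$.

The configurations $z_{t-1}$ and $z_t$ differ only in register $t$ and in the witnesses of pairs containing it. Move from one to the other by unit steps in these coordinates, keeping all entries in $\{-1,0,1\}$. At most one of the $q$ pairs of a row contains register $t$, so $|a_j|\le q-1+H$ throughout. It follows that $[\bar\alpha]\equiv[\bar\beta]$.

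Finally, fix a rule $c$. All combinations $\pm c_1\pm\dots\pm c_p$ are states, so $\sum_i|a_j(\bar c_i)|\le q$ in every row. Hence the configurations $\bar c_i$ have pairwise disjoint representations $u_i$ that together use at most $q$ places in each row. The links of $c$ give $u_i\equiv\hat v_i$ and $\sum_iu_i\equiv\hat v_0$.

### Proof of (c) and (d)

Let $y$ be balanced and moderate, and put $z=z(y)$. For every row,
$$|a_j(z)|=|\sigma_j(y)|\le b+2E<2q.$$
If $z$ had $q$ disjoint bad pairs, we could choose a test with value at least $2$ for each. The corresponding row would violate this bound.

Choose a maximal family of disjoint bad pairs, by a procedure that depends only on the set of bad pairs. The registers outside this family form the *core* of $y$. The core omits fewer than $2q$ registers and contains no bad pair. Define the readings of $y$ to be the states encoded in its core. By the Claim, any two are equal or linked.

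The vectors $y$ and $-y$ have the same core. All registers of $z(0)$ encode $0$, and all registers of $z(\hat v)$ encode $v$. By the choice of $M$, any $k$ cores have at least two registers in common. A pin changes at most one register, so two balanced moderate vectors that differ by a pin share a reading. This proves (c).

For (d), choose a register that lies in all $k$ cores, and let $X(y)$ be that register of $z(y)$. The $k$ readings found there involve at most $k$ positive names and at most $k$ rules. For each such rule $c$, choose a function $\xi_c$ of at most $k-1$ bits that is $1$ on $c$ and $0$ on the other rules involved. Choose functions $\xi_v$ for the positive names in the same way. Then
$$\Psi(y)=\sum_vX(y)^0[\xi_v]\,v+\sum_c\sum_{i=1}^pX(y)^i[\xi_c]\,c_i$$
is linear and returns the required readings.

### Proof of (e)

The numbers $d,q,b,M$ are constants. Every coordinate, test, row, world and pin is therefore specified by boundedly many variable or clause numbers of the 3CNF, together with bounded further data. This gives the bounds on their number and on the length of their codes.

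Each form $a_j$ has boundedly many terms, and these can be listed after boundedly many inspections of the circuit. An entry of $[\iota]$ is determined by one coefficient of $a_j$. An entry of $\hat v$ is determined by $a_j(\bar v)$, which depends on boundedly many bits of $v$. The remaining operations can be read off the codes. ∎

## Appendix B. Satisfiability for CN and for Weight Models

We prove Proposition 6. Both problems contain propositional satisfiability, so they are NP-hard.

A belief subformula has the same truth value at all worlds of a cell. Guess the signs of the bets denoted by these subformulas, and substitute the resulting truth values. What remains is a propositional formula that must hold at some world, together with prescribed signs for polynomially many propositionally defined bets.

For weight models, these are linear constraints on the probabilities of propositional formulas. Satisfiability of such constraints is in NP, and a satisfiable system has a rational solution of small support [5]. Deleting the worlds of probability zero gives a weight model.

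For arbitrary frames, let $\mathcal X$ consist of the prescribed bets, their negatives and $0$. Given a model, keep the world of evaluation. For each ordered pair from $\mathcal X$, also keep a world witnessing a difference of supports and a world witnessing a failure of pointwise order, whenever these exist. On this polynomial set of worlds, equality and $<$ within $\mathcal X$ are unchanged. So it suffices to show that an odd sign function on $\mathcal X$ that satisfies (sc) there extends to a frame.

Add the missing bets one pair $\pm x$ at a time, with $x$ chosen to have a positive entry. Put $f(x)=-1$ if some old $y>x$ has $f(y)\le0$, and put $f(x)=1$ otherwise. Put $f(-x)=-f(x)$.

Instances of (sc) of the form $x<y$, with $y$ old, hold by construction. Suppose an old $y<x$ has $f(y)\ge0$. Then every old $y'>x$ has $f(y')=1$, since $y<y'$, and so $f(x)=1$. Instances involving $-x$ and an old bet follow by oddness. Finally, $-x<x$ holds only if $x$ has no negative entry. In that case nothing lies above $x$, so $f(x)=1$.

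The extension therefore exists, and the small set of worlds with its signs on $\mathcal X$ is an NP certificate. ∎
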